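# Transversal learning of T-conjugated stabilizers of mixed states needs nearly $N^2$ copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Gross, Fukami and Jiang find a hidden involution of $\mathcal D_4^N$ from $O(N^2/\varepsilon^2)$ copies of a state with promise gap $\varepsilon$. Their algorithm is transversal: no quantum gate couples two of the $N$ sites. We show that for mixed inputs and $\varepsilon\le 1/2$, every transversal protocol needs $N^2/(\varepsilon\,\mathrm{polylog}\,N)$ copies. This holds even with arbitrary operations across copies within each site and unlimited classical communication. The bound extends to ordinary coset states. It also extends to pure inputs with $\varepsilon\le1/4$, provided that the protocol first measures all parities, as theirs may be taken to do. It is tight up to logarithmic factors, since $O(N^2/(\varepsilon\log N))$ copies suffice transversally. Unrestricted measurements need only $O(N/\varepsilon)$ copies. The proof rests on an uncertainty relation for sums of measurement outcomes, which we derive from the polynomial Freiman–Ruzsa theorem.

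## I. Introduction

Many symmetry-learning tasks are instances of the state hidden subgroup problem (StateHSP) [1,2]. We use its formulation for density operators.

**Definition 1 (StateHSP).** Let $U$ be a unitary representation of a finite group $G$. A state $\rho$ hides $H\le G$ with gap $\varepsilon$ if $U(h)\rho=\rho$ for $h\in H$ and $|\mathrm{Tr}\,U(g)\rho|\le1-\varepsilon$ for $g\notin H$. The task is to find $H$ from copies of $\rho$, with probability at least $2/3$.

A mixed input is the same as a pure input with a spectator register that the learner does not touch. The function register in the standard method for the hidden subgroup problem (HSP) is an example.

**Fact 1 (Abelian StateHSP [2,3]).** For abelian $G$, Fourier sampling finds $H$ from $O(\log|G|/\varepsilon)$ copies, with any fixed success probability below one.

When the $N$th power of a fixed abelian group acts on $N$ sites, Fourier sampling needs no gate between different sites. Lee, Gross, Fukami and Jiang [4] kept this feature for the non-abelian group $\mathcal D_4^N$, at a cost of $O(N^2/\varepsilon^2)$ copies. The extra factor of $N$ arises because they combine about $N$ copies to obtain one abelian Fourier sample. Could a better measurement within each site, or more communication between sites, extract many samples from the same copies?

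We show that for mixed inputs the saving in $N$ is at most polylogarithmic. On the other hand, a factor of $(\log N)/\varepsilon$ can be saved.

| Measurements | Copies | Reference |
|---|---|---|
| Transversal, polynomial time | $O(N^2/\varepsilon^2)$ | [4] |
| Transversal, polynomial time | $O(N^2/\varepsilon)$ | Thm. 1 |
| Transversal | $O(N^2/(\varepsilon\log N))$ | Thm. 1 |
| Transversal, mixed inputs, $\varepsilon\le1/2$ | at least $N^2/(\varepsilon\log^CN)$ | Thm. 2 |
| Unrestricted | $O(N/\varepsilon)$ | method of [10] |

### Outline of work

Section II defines the model and reviews earlier work. Section III describes the hard states, and Sec. IV gives the upper bounds. Section V states the lower bound and derives it from four propositions, which are proved in Sec. VI. Section VII treats coset states and pure states.

Logarithms and entropies are in base two. The symbols $c,C,C_1,\dots$ denote positive absolute constants, and $N$ is sufficiently large.

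## II. Setup

### A. Problem and motivation

Let $\mathcal D_4=\langle r,s:r^2=s^4=e,\ rsr=s^{-1}\rangle$. The *doubled representation* acts on a site of two qubits by
$$U_2(r^ts^k)=\big(X^te^{i\pi kZ/4}\big)^{\otimes2},$$
and $U_2^N$ is its tensor product over $N$ sites. The *Multiple-Squares StateHSP* is Definition 1 for $U_2^N$, with $H=\{e,h\}$ of order two. Reference [4] states it for pure inputs, but its algorithm applies unchanged to mixed ones.

**Definition 2 (Transversal protocol).** Party $n$ holds site $n$ of every copy, along with any local ancillas. At each step one party applies an arbitrary quantum instrument with finitely many outcomes and broadcasts the outcome. The party and the instrument may depend on all earlier outcomes. There may be any finite number of steps, and the answer is a function of the transcript.

These are the protocols that use local operations and classical communication between sites. They describe an experiment in which each site has its own quantum processor and memory, while the processors are linked only classically. We put no limit on time, depth or memory.

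### B. Connection to previous work

Later algorithms handle arbitrary subgroups of $\mathcal D_4^N$ and other non-abelian groups [5,6]. The copy complexity of the abelian problem was settled in [3]. We know of no earlier superlinear lower bound for transversal protocols on $\mathcal D_4^N$.

The lower bounds for the HSP on $G^N$ in [7,8] restrict coherence across *copies* and allow it across sites. Our restriction is the opposite one. For that restriction, Li, Wang and Zheng [9] prove a lower bound of order $\sqrt N$ for identifying states from specially constructed bases.

Several of our techniques have precedents. The mixing estimate (Prop. 3) uses the four-copy entropy argument of Gowers, Green, Manners and Tao [11], followed by sifting as in Kelley and Meka [13]. We recall the idea of using that argument to improve an extremal ratio repeatedly from work of Cohen [12]. Related structure and mixing theorems appear in [14–16]. We prove the version we need and use it only as a tool. Proposition 2 applies Petridis's argument [17] to products of subspaces, as in [18]. Proposition 4 obtains exponential tails from polynomial approximation, as in [20].

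## III. Representation preliminaries

*Parity sectors –* We recall some notation from [4]. Write $(t,v,w)$ for the element with components $r^{t_n}s^{2v_n+w_n}$, where $t,v,w\in\mathbb F_2^N$. Measuring the central operator $U_2(s^2)=-Z\otimes Z$ gives an eigenvalue $(-1)^\pi$ and leaves one qubit, which carries
$$D^\pi(r^ts^k)=X^t(iZ)^{k\pi}.$$
Doing this at every site of $M$ copies produces a table of bits $\pi_n^i$. Its row for site $n$ is $\pi_n\in\mathbb F_2^M$, and its column for copy $i$ is $\pi^i\in\mathbb F_2^N$. Copy $i$ then carries $D^{\pi^i}=\bigotimes_nD^{\pi^i_n}$.

*The hard states –* For $w\in\mathbb F_2^N$, put
$$h_w=(rs^{w_1},\dots,rs^{w_N}),\qquad \rho_w=4^{-N}\big(I+U_2^N(h_w)\big).$$
The underlying Pauli stabilizer is thus known, and only the positions of the $T$ gates are hidden.

The normalized character of $U_2$ is $1,\frac12,0,\frac12$ on $e,s,s^2,s^3$, and it vanishes on reflections. The trace $\mathrm{Tr}\,U_2^N(g)\rho_w$ is the sum of the normalized characters of $g$ and $gh_w$, at most one of which is nonzero. Hence $\rho_w$ hides $h_w$ with gap $1/2$.

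The state $\rho_w^{\otimes M}$ is block diagonal in $\pi$, and $\pi$ is uniform and independent of $w$. Fix $\pi$. To qubit $i$ of site $n$, assign the observable $Y$ if $w_n\pi_n^i=1$, and $X$ otherwise. Let $|b;w_n\rangle$, for $b\in\mathbb F_2^M$, be the joint eigenbasis at that site, with eigenvalues $(-1)^{b_i}$. Given $\pi$, the input is the uniform mixture of the states
$$\bigotimes_n|b_n;w_n\rangle\quad\text{with}\quad b_1+\dots+b_N=0.\tag{1}$$

*Commutation forms –* For a set $A$ of sites and $S\in\mathbb F_2^M$, let $O_{w,S}$ be the product of the assigned observables over all $n\in A$ and all $i$ with $S_i=1$. For $y\in\mathbb F_2^A$, define the symmetric bilinear form
$$G_y(S,S')=\sum_{n\in A}y_n\sum_i\pi_n^iS_iS_i'.$$
Then $O_{w,S}$ and $O_{w',S'}$ commute if $G_{w+w'}(S,S')=0$, and anticommute otherwise.

For a subspace $W$ and a vector $x$, we write $x_W\in W^*$ for the functional $S\mapsto S\cdot x$ on $W$.

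## IV. Algorithm

### A. A transversal algorithm with fewer copies

We change one feature of the algorithm of [4]: all its Bell-resolvable sets are drawn from a single pool.

1. Fourier sample on the abelian subgroup $\{(t,v,0)\}$, using a Bell measurement at each site. Stop if this finds $h$.
2. Measure the parities of $M$ fresh copies. Greedily extract small, disjoint, nonempty sets $S$ of copies with $\sum_{i\in S}\pi^i=0$.
3. On each $S$, the operators $\bigotimes_{i\in S}D^{\pi^i}(t,0,w)$ represent $\mathbb Z_2^{2N}$. Measure them jointly by the Bell-resolution subroutine of [4]. At each site, this Bell-measures the qubits of parity label $1$ in pairs and measures $X$ on the rest.
4. Let $K$ be the space of pairs $(t,w)$ with outcome $+1$ on every set. Let $w^{\max}$ be the bitwise OR of their $w$ parts.
5. On fresh copies, apply $T\otimes T$, with $T=e^{i\pi Z/8}$, wherever $w_n^{\max}=1$. Repeat Step 1 and undo the conjugation on its answer.

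**Theorem 1 (Upper bound).** For pure or mixed inputs, this algorithm solves the Multiple-Squares StateHSP transversally, in constant quantum depth with classical feed-forward. It uses $O(N^2/\varepsilon)$ copies in polynomial time, or $O(N^2/(\varepsilon\log N))$ copies if Step 2 uses exhaustive search.

*Proof.* Write $h=(t^h,v^h,w^h)$. By Fact 1, Step 1 handles $w^h=0$, so we may assume that $h$ is not central. For $a\ne0$, the promise applied to $(0,a,0)$ gives $\Pr[a\cdot\pi^i=1]\ge\varepsilon/2$. Except with probability $2^Ne^{-\varepsilon M/16}$, every $a\ne0$ therefore has at least $\varepsilon M/4$ copies with $a\cdot\pi^i=1$.

Suppose Step 2 produces sets of size at most $\alpha$ and leaves at most $\alpha'$ copies. Take $M=\lceil4(\alpha'+3N\alpha)/\varepsilon\rceil$. Then, for each $a\neq0$, at least $3N$ sets contain a copy with $a\cdot\pi^i=1$.

Given $(t,w)$, set $a_n=t_n^hw_n+t_nw_n^h$. If $i\in S$ and $a\cdot\pi^i=1$, the operator measured for $(t,w)$ anticommutes with the stabilizer $D^{\pi^i}(h)$ of copy $i$. Its outcome is then a fair coin. Given $\pi$, different sets are independent. So, except with probability $4^N2^{-3N}$, all elements of $K$ have $a=0$.

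Since $(t^h,w^h)\in K$, it follows that $w^{\max}$ agrees with $w^h$ wherever $t_n^h=1$. The conjugation in Step 5 is a group automorphism, and it sends $h$ to $(t^h,v^h,0)$. Fact 1 then applies.

Gaussian elimination achieves $\alpha=N+1$ and $\alpha'=N$. For the second bound, let $q=\lceil3N/\log N\rceil$. Any $\lceil N^{3/2}\rceil$ copies have at least $N^{q/2}>2^N$ subsets of size $q$. Two of these have the same parity sum, and their symmetric difference sums to zero. This achieves $\alpha=2q$ and $\alpha'=N^{3/2}$. ∎

### B. Measurements that are not transversal

As in [10], one can test the projectors $((I+U_2^N(g))/2)^{\otimes M}$ in turn for the fewer than $6^N$ involutions $g$. A false candidate accepts the input with probability at most $(1-\varepsilon/2)^M$. By the quantum union bound, $O(N/\varepsilon)$ copies suffice.

Lower bounds for local protocols are often proved by allowing all measurements with positive partial transpose (PPT). That relaxation fails on our hard states.

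**Proposition 1 (PPT measurements).** A measurement that is PPT across every bipartition of the sites identifies $w$ from $20N$ copies of $\rho_w$, with probability $1-o(1)$.

*Proof.* Measure $\pi$. For $k\in\mathbb Z_4^N$, let $\Pi_k$ project onto the states for which every copy is stabilized by $(rs^{k_n})_n$. If $k\ne k'$, then on each copy the two stabilizers anticommute or are opposite with probability $1/2$, independently. Hence
$$\eta=\sum_{k\ne k'}\|\Pi_k\Pi_{k'}\|\quad\text{satisfies}\quad \mathbb E\eta\le16^N\Big(\tfrac{1+2^{-1/2}}2\Big)^{20N}=o(1).$$
Since $\|\sum_k\Pi_k\|\le1+\eta$, the operators $\Pi_k/(1+\eta)$ and their complement form a measurement. It is correct with probability at least $1/(1+\eta)$. Transposing site $n$ sends $k_n$ to $-k_n$, so it only permutes the measurement operators. ∎

## V. Main theorem and supporting results

**Theorem 2 (Lower bound).** There is a constant $C$ with the following property. For $0<\varepsilon\le1/2$, every transversal protocol that solves the Multiple-Squares StateHSP on mixed inputs uses at least $N^2/(\varepsilon\log^CN)$ copies.

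The proof studies the following experiment. Fix $\pi$, a set $A$ of sites, and a state $\phi=\bigotimes_{n\in A}\phi_n$, where each $\phi_n$ is an arbitrary state of $M$ qubits. Choose $w\in\mathbb F_2^A$ uniformly, measure each site in the basis $|b_n;w_n\rangle$, and form
$$x_A=\sum_{n\in A}b_n.$$
Let $\mu_w^\phi$ be the law of $x_A$ given $w$. We will show that this law is close to flat even when $\phi$ is chosen with full knowledge of $\pi$.

*Random parities leave no large commuting subspace –* A *block* is a set of $B=16d$ sites, where $d$ is chosen later. A block is *rich* if, for every $W\le\mathbb F_2^M$ with $\dim W\ge d$, the linear map $y\mapsto G_y|_W$ has rank greater than $d/8$.

**Proposition 2 (Blocks are rich).** If $d$ is large and $M\le d^2/\log^4d$, a block is rich with probability at least $1-2^{-d}$ over $\pi$.

This is where the quadratic scale enters.

*Dense distributions mix quickly –* General measurements need not respect any subspace. The next result recovers linear structure from them. Call a distribution on an affine space over $\mathbb F_2$ *$\delta$-dense* if every affine subspace of codimension $j$ has probability at most $2^{-\delta j}$.

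**Proposition 3 (Mixing).** Let $0<\delta\le1/2$ and $m\ge(\delta^{-1}\log(k+2))^{C_1}$. A sum of $m$ independent samples from a $\delta$-dense distribution on $\mathbb F_2^k$ takes each value with probability at most $\sqrt2\cdot2^{-k}$.

*Rich blocks produce uncertainty on every large subspace –* Fix the parameters
$$m_0=\lceil(2\log(N+2))^{C_1}\rceil,\qquad\delta_0=\frac1{48m_0},\qquad\ell=\frac{3B}{\delta_0}.$$

**Proposition 4 (Uncertainty).** Let $A$ be a rich block with $d$ large, let $\phi$ be a product state on it, and let $\dim W=k\ge\ell$. For any sets $\mathcal E_w\subseteq W^*$ of size at most $2^{\delta_0k}$,
$$\Pr[(x_A)_W\in\mathcal E_w]\le2^{-cd}.$$

*Half of the sites produce a nearly flat sum –* Split the sites into fixed halves $A_1,A_2$, each of size at least $\lfloor N/2\rfloor$.

**Proposition 5 (Flatness).** There are a constant $C_2$ and a function $\tau=\tau(N)\to\infty$, with $\tau\le N/4$, such that the following holds for $M\le N^2/\log^{C_2}N$. With probability $1-o(1)$ over $\pi$, both halves $A$ and all product states $\phi$ satisfy
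$$\Pr\big[2^M\mu_w^\phi(x_A)>2^\tau\big]\le2^{-2\tau}.\tag2$$

The small tail in (2) is what lets us handle interaction. One half can bias the transcript in favour of rare events in the other half, but only by its own likelihood ratio.

*Proof of Theorem 2.* We first show that for uniform $w$ and $M\le N^2/\log^{C_2}N$, every transversal protocol identifies $w$ from $\rho_w^{\otimes M}$ with probability $o(1)$. Reveal $\pi$ to the parties, and assume that (2) holds.

Each node $y$ of the protocol tree has a product measurement operator $\bigotimes_nE_{y,n}$. Discard nodes where it is zero, and put
$$q(y)=\prod_n2^{-M}\mathrm{Tr}E_{y,n},\qquad\phi_{y,n}=E_{y,n}/\mathrm{Tr}E_{y,n}.$$
For $j=1,2$, let $\Lambda^j_y(w,x)=2^M\mu_w^\phi(x)$, where $\phi=\bigotimes_{n\in A_j}\phi_{y,n}$.

In the mixture (1), the two halves have a common sum $x$. It is uniform, and the halves are independent given $(w,x)$. Therefore
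$$\Pr[\text{reach }y\mid w,x]=q(y)\Lambda^1_y\Lambda^2_y.\tag3$$
Similarly, $q(y)\Lambda_y^1$ is the probability of reaching $y$ if the second half is made maximally mixed, and $q(y)$ is the probability if both are. Both quantities are thus additive over the children of a node.

Let $\Theta=2^{\tau+1}$. For fixed $(w,x)$, stop a run at the first node where $\Lambda^1$ or $\Lambda^2$ exceeds $\Theta$. Both equal $1$ at the root, and each step changes only one of them. Suppose a run stops at $y$ with $\Lambda_y^1>\Theta$, so that $\Lambda_y^2\le\Theta$. The leaves $z$ below $y$ with $\Lambda_z^1\le\Theta/2$ carry at most half of the mass $q(y)\Lambda_y^1$. Hence (3) is at most
$$2\Theta\sum_{z\text{ a leaf below }y}q(z)\Lambda_z^1\,\mathbf 1[\Lambda_z^1>2^\tau].$$
Different stopping nodes have disjoint sets of leaves. Sum over them, enlarge the sum to all leaves, and average over $(w,x)$. By (2), the result is at most $2\Theta2^{-2\tau}$. The same bound holds for the second half.

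A run that never stops reaches a leaf $z$ with probability at most $\Theta^2q(z)$, and each leaf is correct for at most one $w$. The success probability is therefore at most
$$4\Theta2^{-2\tau}+\Theta^22^{-N}=o(1).$$

To introduce the gap, let $|\Omega\rangle=((|01\rangle+|10\rangle)/\sqrt2)^{\otimes N}$. It is invariant under the whole group and can be prepared locally. The state
$$2\varepsilon\rho_w+(1-2\varepsilon)|\Omega\rangle\langle\Omega|$$
hides $h_w$ with gap $\varepsilon$. Using shared random bits, the parties can simulate $M'$ copies of it from $\lceil20\varepsilon M'\rceil$ copies of $\rho_w$. By Markov's inequality, they run out with probability at most $1/10$. Success probability $2/3$ thus forces $\lceil20\varepsilon M'\rceil>N^2/\log^{C_2}N$. ∎

## VI. Proofs

### A. Blocks are rich

For spaces $V,W$ of $\mathbb F_2$-valued functions, let $VW$ be the span of their pointwise products. There are too many spaces $W$ for a direct union bound. Instead we find a subspace of $WW$ with a short description.

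*Proof of Proposition 2.* It suffices to treat $\dim W=d$. Let $p=\lceil\log d\rceil$, and choose $0\ne V\le W$ minimizing $\dim(VW)/(\dim V)^p$. Comparison with $V=W$ gives $(d/\dim V)^p\le d^2$, so $\dim V\ge d/4$. Every function equals its square, so $V\subseteq VW$, and $R:=\dim VW\ge d/4$.

Put $\lambda=4pR/d$. Minimality and Bernoulli's inequality give, for all $V'\le V$,
$$\dim VW-\dim V'W\le\lambda(\dim V-\dim V').\tag4$$

Extend a basis of $V$ to a basis of $W$, and let $z_1,\dots,z_M\in\mathbb F_2^d$ be the columns of the resulting matrix. Write $z'$ for the first $\dim V$ coordinates of $z$. The space $\mathcal M=\mathrm{span}\{z_i'\otimes z_i\}$ has dimension $R$. Define
$$\mathcal Z=\{z\in\mathbb F_2^d:\ z'\ne0,\ z'\otimes z\in\mathcal M\}.$$
An element of $V\otimes W$, read as a quadratic function of $z$, vanishes on $\mathcal Z$ exactly when it vanishes at every $z_i$. So (4) still holds when $V$ and $W$ are regarded as spaces of functions on $\mathcal Z$.

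We claim that $\dim FVW\le\lambda\dim FV$ for every space $F$ of functions on $\mathcal Z$. This is clear for $F=0$. Adjoin a function $f$ to $F$, and let $V'=\{v\in V:fv\in FV\}$. Then $\dim FV$ grows by exactly $\dim V-\dim V'$. Since $fV'W\subseteq FVW$, the quantity $\dim FVW$ grows by at most $\dim VW-\dim V'W$. The claim follows from (4). Iterating it gives $\dim VW^p\le\lambda^pd$.

Some $v\in V$ equals $1$ on at least half of $\mathcal Z$. Suppose this part of $\mathcal Z$ shatters $q\ge p$ coordinates. The products of $v$ with $p$ of these coordinates are linearly independent. Hence $(q/p)^p\le\binom qp\le\lambda^pd$, and $q\le2p\lambda$. The Sauer–Shelah lemma gives
$$|\mathcal Z|\le2(d+1)^{2p\lambda},\qquad\log(|\mathcal Z|+1)=O(R\log^3d/d).$$

To specify the original space $VW\le\mathbb F_2^M$, first give $\dim V$ and $R$ vectors $z$ whose tensors span $\mathcal M$. Then, for each $i$, either state that $z_i'=0$ or name $z_i\in\mathcal Z$. Since $M\le d^2/\log^4d$, at most $2^{2Rd}$ spaces of dimension $R$ arise.

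On any fixed such space, the $B$ rows $\pi_n$ define independent uniform functionals. By choosing a spanning subset of rows, we see that they span at most $d/8\le R/2$ dimensions with probability at most $2^B2^{-BR/4}$. The union bound is
$$\sum_{R\ge d/4}2^{2Rd}\,2^{16d-4Rd}\le2^{-d}.$$
Finally, $G_y|_W=0$ implies that $\sum_ny_n\pi_n$ vanishes on $VW$. So, outside this event, the block is rich. ∎

### B. Dense distributions mix quickly

In this subsection $X,Y,Z$ are random vectors in $\mathbb F_2^k$. Put $\Delta[Y]=H(Y+Y')-H(Y)$, where $Y'$ is an independent copy of $Y$. We use two results from [11].

**Fact 2 (Entropic polynomial Freiman–Ruzsa theorem).** For every $Y$ there is a subspace $W$ with
$$H(Y_W)\le11\Delta[Y],\qquad\dim W\ge k-H(Y)-11\Delta[Y].$$

Indeed, Theorem 1.8 of [11] supplies an independent vector $U$, uniform on a subspace $W^\perp$, with $2H(Y+U)-H(Y)-H(U)\le11\Delta[Y]$. The left side is the sum of the nonnegative terms $H(Y_W)$ and $H(Y+U)-H(Y)$.

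**Fact 3 (Entropic Balog–Szemerédi–Gowers lemma [11, Lemma A.2]).** For jointly distributed $X,Y$, and $Z=X+Y$,
$$\mathbb E_z\Delta[X\mid Z=z]\le3I(X:Y)+2H(Z)-H(X)-H(Y).$$

A *source* $\mathbf X=(X\mid u)$ is a random vector with finite side information. Its *deficit* on $W$ is
$$J_W(\mathbf X)=\dim W-H(X_W\mid u).$$
This is nondecreasing in $W$. We omit $W$ when it is the whole space. From two independent copies of a source, form
$$\mathbf X^+=(X_1+X_2\mid u_1,u_2),\qquad\mathbf X^-=(X_1\mid X_1+X_2,u_1,u_2).$$
Then $J_W(\mathbf X^+)\le J_W(\mathbf X)\le J_W(\mathbf X^-)$ and $J(\mathbf X^+)+J(\mathbf X^-)=2J(\mathbf X)$. Write $J^+(\mathbf X)=J(\mathbf X^+)$.

Call $\mathbf X$ *$\gamma$-spread* if $J_W(\mathbf X)\le\gamma\dim W$ for all $W$. Let $\beta(\gamma)\le1$ be the least number such that $J^+\le\beta(\gamma)J$ for all $\gamma$-spread sources, in all dimensions. It is nondecreasing in $\gamma$.

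**Lemma 1 (Spread sources lose their deficit).** $\beta(\gamma)=O(\gamma^c)$ as $\gamma\to0$.

*Proof.* Let $\mathbf X/W$ be $X$ given $(u,X_W)$, translated into $W^\perp$. For $W'\supseteq W$, its deficit on $W'/W$ is $J_{W'}(\mathbf X)-J_W(\mathbf X)$. Expanding the entropy of $(X_1+X_2,(X_1)_W)$ in two ways gives
$$2J_W(\mathbf X)+J^+(\mathbf X/W)=J^+(\mathbf X)+J_W(\mathbf X^-).\tag5$$
In particular, $J^+(\mathbf X)\le J_W(\mathbf X)+J^+(\mathbf X/W)$.

We first note that
$$J_W(\mathbf X)\le\gamma\dim W+\sigma\ \text{ for all }W\quad\Longrightarrow\quad J^+(\mathbf X)\le\beta(2\gamma)J(\mathbf X)+2\sigma.\tag6$$
To see this, choose $W$ maximizing $J_W-2\gamma\dim W$. Then $\mathbf X/W$ is $2\gamma$-spread. Also $2\gamma\dim W\le J_W\le\gamma\dim W+\sigma$, which gives $J_W\le2\sigma$.

Now let $\mathbf X$ be $\gamma$-spread. Abbreviate $J=J(\mathbf X)$, $J^+=J^+(\mathbf X)$ and $\bar\beta=\beta(8\gamma)$. Define the slack $\xi=\bar\beta J-J^+\ge0$. We show that $\xi$ cannot be very small.

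*The source $\mathbf X^-$ is nearly spread.* The source $\mathbf X/W$ satisfies the hypothesis of (6) with $\sigma=\gamma\dim W$. Inserting the conclusion into (5) gives
$$J_W(\mathbf X^-)\le4\gamma\dim W+\xi\quad\text{for all }W.\tag7$$
Apply (6) to $\mathbf X^-$, and the definition of $\beta$ to the $\gamma$-spread source $\mathbf X^+$. This yields
$$J^+(\mathbf X^+)+J^+(\mathbf X^-)\le2\bar\beta J+2\xi=2J^++4\xi.$$
Take four independent copies. Put $\Sigma=X_1+\dots+X_4$ and $\bar u=(u_1,\dots,u_4)$. By the chain rule, the last inequality says exactly that
$$I(X_1+X_2:X_1+X_3\mid\Sigma,\bar u)\le4\xi.\tag8$$

*Conditional sums are nearly linear.* Given $(\Sigma,\bar u)$, apply Fact 3 to $X_1+X_2$ and $X_2+X_3$, and average. By symmetry, the three entropy terms cancel and the mutual information equals the one in (8).

Conditioning on $(X_1+X_3,\Sigma,\bar u)$ is the same as conditioning on
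$$a=(X_1+X_3,u_1,u_3),\qquad a'=(X_2+X_4,u_2,u_4).$$
These are independent copies of the side information of $\mathbf X^-$. We obtain $\mathbb E\,\Delta[X_1+X_2\mid a,a']\le12\xi$. Fact 2 then supplies subspaces $W_{aa'}$ with
$$\mathbb E\,\eta_{aa'}\le132\xi,\qquad\mathbb E\dim W_{aa'}\ge J^+-132\xi,$$
where $\eta_{aa'}$ is the entropy of $(X_1+X_2)_{W_{aa'}}$ given the values $a,a'$.

Let $H_a(W)$ be the entropy of $(X_1)_W$ given the value $a$. Since $X_1$ and $X_2$ are independent given $(a,a')$, both $H_a(W_{aa'})$ and $H_{a'}(W_{aa'})$ are at most $\eta_{aa'}$.

*The linear structure is shared.* Choose $K_{a'}$ maximizing $\frac12\dim K-H_{a'}(K)$. Comparison with $K=0$ gives
$$\mathbb E\dim K_{a'}\le2J(\mathbf X^-)\le4J.$$
Comparison with $K_{a'}+W_{aa'}$, together with subadditivity of entropy, gives
$$\dim(K_{a'}\cap W_{aa'})\ge\dim W_{aa'}-2\eta_{aa'}.$$
Since deficits are monotone, it follows that
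$$\dim K_{a'}-H_a(K_{a'})\ge\dim W_{aa'}-3\eta_{aa'}.$$
The space $K_{a'}$ is independent of $a$. So (7) bounds the mean of the left side by $16\gamma J+\xi$. The mean of the right side is at least $J^+-528\xi$.

Substituting $\xi=\bar\beta J-J^+$, we conclude that
$$530\,\beta(\gamma)\le529\,\beta(8\gamma)+16\gamma.$$
Iterating gives $\beta(8^{-j})=O((529/530)^j)$, which proves the lemma. ∎

We now pass from entropy to a pointwise bound.

*Proof of Proposition 3.* Use densities relative to the uniform measure. Call a density *$\gamma$-flat* if its average on each affine subspace of codimension $j$ is at most $2^{\gamma j}$. Thus $\delta$-dense means $(1-\delta)$-flat. We claim that if $f$ is $\gamma$-flat, then $f^{*4}$ is $\gamma'$-flat, where
$$\gamma'=\min\Big\{\gamma-\tfrac{\gamma(1-\gamma)}{46},\ \ 2\gamma\big(\beta(\sqrt\gamma)+\sqrt\gamma\big)\Big\}.\tag9$$
Flatness passes to linear quotients, so it suffices to prove $\max f^{*4}\le2^{\gamma'k}$.

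Put $g=f*f$, which is also $\gamma$-flat. Then $\max f^{*4}=\|g\|_2^2$. Draw $z$ with density $g^2/\|g\|_2^2$. Given $z$, draw $X_1,X_2$ independently with density
$$f_z(x)=f(x)f(x+z)/g(z).$$
Direct summation shows that $Y=X_1+X_2$ has the same law as $z$. Let $\theta=\mathbb E\log g(z)$. Jensen's inequality, applied to $1/g$, gives $\theta\ge\log\|g\|_2^2\ge0$. So it suffices to bound $\theta$. We have
$$\theta\le2\theta-\log\|g\|_2^2=k-H(Y)\le\mathbb E_zJ^+(f_z)\le\mathbb E_zJ(f_z)\le2\gamma k-\theta,\tag{10}$$
where the last step uses $f\le2^{\gamma k}$.

For the first bound in (9), set $\eta=\gamma k-\theta\ge0$. By (10), $\mathbb E_z\Delta[f_z]\le2\eta$. Fact 2 gives subspaces $W_z$ of mean dimension at least $\gamma k-23\eta$, on which $f_z$ has mean entropy at most $22\eta$.

The relative entropy of $f_z$ with respect to $f$ is at most $\gamma k-\log g(z)$, whose mean is $\eta$. Under $f$, each value of $X_{W_z}$ has probability at most $2^{-(1-\gamma)\dim W_z}$. Data processing therefore gives
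$$\eta\ge(1-\gamma)(\gamma k-23\eta)-22\eta,$$
so $\eta\ge\gamma(1-\gamma)k/46$.

For the second bound, instead choose $W_z$ maximizing $J_W(f_z)-\sqrt\gamma\dim W$. Then $\dim W_z\le J(f_z)/\sqrt\gamma$, and the source $f_z/W_z$ is $\sqrt\gamma$-spread. Fix $z$, and condition on $(X_1)_{W_z}$ and $(X_2)_{W_z}$. Now $Y$ lies in a coset of $W_z^\perp$, where its deficit averages to at most $\beta(\sqrt\gamma)J(f_z)$.

By Gibbs' inequality, the conditional mean of $\log g(Y)$ is at most this deficit plus the logarithm of the average of $g$ on the coset. The latter is at most $\gamma\dim W_z$. Thus
$$\theta\le(\beta(\sqrt\gamma)+\sqrt\gamma)\,\mathbb E_zJ(f_z),$$
and (10) completes the proof of (9).

Start from $\gamma=1-\delta$. The first bound reaches any fixed small constant in $O(\log(1/\delta))$ iterations. By Lemma 1, each further iteration replaces $\gamma$ by at most $\gamma^{1+c'}$, for a constant $c'>0$. Another $O(1+\log\log(k+2))$ iterations reach $\gamma k\le1/2$. Each iteration multiplies the number of summands by four, and extra summands cannot increase the maximum probability. ∎

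Dense distributions can be found inside any large set.

**Lemma 2 (Dense pieces).** For every nonempty $\mathcal E\subseteq\mathbb F_2^k$ and $0<\delta<1$, there is an affine subspace $F$ such that the uniform distribution on $\mathcal E\cap F$ is $\delta$-dense in $F$, and
$$(1-\delta)\dim F\ge\log|\mathcal E|-\delta k.$$

*Proof.* Choose $F$ maximizing $|\mathcal E\cap F|\,2^{-\delta\dim F}$. Comparison with its affine subspaces gives density. Comparison with $\mathbb F_2^k$ gives the dimension bound. ∎

### C. Rich blocks produce uncertainty

**Lemma 3 (Few forms have low rank).** For a rich block and $\dim W=k\ge2d$, the set
$$\mathcal L=\{y\in\mathbb F_2^B:\mathrm{rank}\,G_y|_W\le6\delta_0k\}$$
has size at most $2^{B-d/16}$.

*Proof.* Suppose not. Lemma 2 with $\delta=1/2$ gives a dense distribution, supported in $\mathcal L$, on an affine subspace $F$ of codimension at most $d/8$. By Proposition 3, its $m_0$-fold sum covers more than half of a translate of $F$. So every element of the direction space $F_0$ is a sum of $2m_0$ elements of $\mathcal L$. Consequently $\mathrm{rank}\,G_y|_W\le12m_0\delta_0k=k/4$ for all $y\in F_0$.

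For symmetric forms $G,G'$, with $W'$ the radical of $G'$, we have
$$\mathrm{rank}\,G+\mathrm{rank}(G+G')\ge\mathrm{rank}\,G'+2\,\mathrm{rank}\,G|_{W'}.$$
To verify this, take Schur complements of $G$ and $G+G'$ with respect to a maximal invertible submatrix of $G|_{W'}$. The form $G'$ vanishes on those rows and columns. So the two complements differ by a matrix of the same rank as $G'$.

Now restrict successively to the radicals of the members of a spanning list of forms. By induction, the inequality shows that all these forms vanish on a common subspace whose codimension is at most twice the mean rank of a uniformly random linear combination.

Thus all $G_y$ with $y\in F_0$ vanish on a subspace of dimension at least $k/2\ge d$. Since $F_0$ has codimension at most $d/8$, this contradicts richness. ∎

*Proof of Proposition 4.* Purify each $\phi_n$ locally. For $\Gamma\subseteq A$, let $\Phi_\Gamma$ project the sites in $\Gamma$ onto their pure states. The projector onto the outcome $(x_A)_W=a$ is
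$$P_{w,a}=|W|^{-1}\sum_{S\in W}(-1)^{a(S)}O_{w,S}.$$
Let $y$ be $w+w'$ with its entries in $\Gamma$ set to zero. We claim that
$$\|P_{w,a}\Phi_\Gamma P_{w',a'}\|^2\le2^{-\mathrm{rank}\,G_y|_W}.\tag{11}$$

For $\Gamma=\emptyset$, expand the middle factor of $P_{w,a}P_{w',a'}P_{w,a}$. The term for $S'$ vanishes unless $S'$ is in the radical of $G_y|_W$, which proves (11).

In general, $\Phi_\Gamma P_{w,a}\Phi_\Gamma=\Phi_\Gamma\otimes Q$, where $Q$ is a convex combination of the corresponding projectors on $A\setminus\Gamma$. Define $Q'$ in the same way. The left side of (11) equals $\|\sqrt Q\,Q'\sqrt Q\|=\|\sqrt{Q'}\,Q\sqrt{Q'}\|$. This is convex in each of $Q$ and $Q'$, so the first case applies.

Choose a constant $\zeta>0$ so that a Hamming ball of radius $\zeta B$ in $\mathbb F_2^B$ has at most $2^{d/32}$ points. By [19], the AND of $B$ bits has a polynomial approximation of degree $O(\sqrt{B\log(1/\eta)})$ with pointwise error $\eta$. So there is a multilinear approximation of degree at most $\zeta B$ with error $2^{-c'B}$. By Möbius inversion, its coefficients satisfy $|q_\Gamma|\le2^{|\Gamma|+1}$. Substituting the commuting projectors $\Phi_{\{n\}}$ gives
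$$\Big\|\Phi_A-\sum_{|\Gamma|\le\zeta B}q_\Gamma\Phi_\Gamma\Big\|\le2^{-c'B},\qquad\sum_\Gamma|q_\Gamma|\le2\cdot3^B.$$

Put $P_w=\sum_{a\in\mathcal E_w}P_{w,a}$ and $p_w=\langle\phi|P_w|\phi\rangle$. For independent uniform $w,w'$, Lemma 3 shows that $w+w'$ is farther than $\zeta B$ from $\mathcal L$, except with probability $2^{-d/32}$. When it is, (11) and $\delta_0k\ge3B$ give
$$\sqrt{p_wp_{w'}}=\|P_w\Phi_AP_{w'}\|\le2^{-c'B}+2\cdot3^B\,2^{2\delta_0k}\,2^{-3\delta_0k}\le2^{-c'B}+2(3/8)^B.$$
Therefore $(\mathbb E p_w)^2\le\mathbb E\sqrt{p_wp_{w'}}\le2^{-\Omega(d)}$. ∎

### D. Half of the sites produce a nearly flat sum

*Proof of Proposition 5.* Let $L=\lceil4\ln N/\delta_0\rceil$, and let $m$ be the least even integer that is at least $(2\log(N^2+2)/\delta_0)^{C_1}$. Both are polylogarithmic in $N$. Choose $d=\lfloor N/\log^{C_3}N\rfloor$, with $C_3$ large enough that
$$\tau:=L+\ell+1=o\big(N/(Lm)\big).$$
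Then choose $C_2$ so that $M\le d^2/\log^4d$.

Within each half, group blocks into *chains* of $L$ blocks, and chains into *teams* of $m$ chains. There are $\Theta(N/(dLm))$ teams. By Proposition 2, all blocks are rich with probability $1-o(1)$. Fix such a $\pi$, a half, and any product state $\phi$.

*One block.* Let $A$ be a block and let $\dim W=k\ge\ell$. For each $w$, decompose the law of $(x_A)_W$ as follows. While the remaining measure has more than $2^{\delta_0k}$ support points, apply Lemma 2 to its support with $\delta=\delta_0/2$. Subtract the largest possible multiple of the resulting distribution.

Each subtraction removes a support point, so the process ends. By Proposition 4, the remainder has mass at most $2^{-cd}$ on average over $w$.

We can therefore attach to the block a random label, recording $w$ and the piece of the decomposition. With probability at least $1-2^{-cd}$ the label is *good*. This means that, given the label, $(x_A)_W$ is $\delta_0/2$-dense in an affine subspace of dimension at least $\delta_0k/2$.

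*One chain.* Start with $W_0=\mathbb F_2^M$. As long as $\dim W_{j-1}\ge\ell$, label block $j$ using $W_{j-1}$. If the label is bad, declare the chain bad and stop. Otherwise let $W_j\le W_{j-1}$ consist of the forms that are constant on the resulting affine subspace. Then
$$\dim W_j\le(1-\delta_0/2)\dim W_{j-1}.$$
So a good chain reaches $\dim W_q<\ell$ for some $q\le L$. Unused sites are labelled only by their bits of $w$.

Each label depends only on its own block and on earlier labels. The blocks are therefore independent given all labels. Let $\nu$ be the conditional law of the sum over a good chain.

Let $Y_j$ be a sum of $m$ independent samples from the conditional law of block $j$. Since $m$ is even, $Y_j$ vanishes on $W_j$. By Proposition 3, its restriction to $W_{j-1}$ takes each value with probability at most $2\cdot2^{-(\dim W_{j-1}-\dim W_j)}$.

An equation $Y_1+\dots+Y_q=x$ fixes $Y_q$ on $W_{q-1}$. Given $Y_q$, it fixes $Y_{q-1}$ on $W_{q-2}$, and so on. Adding the unused blocks cannot increase the maximum probability. Thus $\max\nu^{*m}\le2^{L+\ell-M}$. With $\hat\nu(S)=\sum_x\nu(x)(-1)^{S\cdot x}$, this gives
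$$\sum_S\hat\nu(S)^m=2^M\nu^{*m}(0)\le2^{\tau-1}.$$

*All teams.* If all $m$ chains of a team are good, Fourier inversion and Hölder's inequality give
$$2^M\max(\nu_1*\dots*\nu_m)\le\sum_S\prod_{j=1}^m|\hat\nu_j(S)|\le2^{\tau-1}.$$
The same bound then holds for the conditional law of the sum over the whole half.

A team contains a bad chain with probability at most $Lm2^{-cd}\le2^{-cd/2}$, and different teams are independent. So the probability that every team contains a bad chain is at most
$$2^{-\Omega(N/(Lm))}\le2^{-2\tau-1}.$$

We have written $\mu_w^\phi$ as the sum of a measure bounded pointwise by $2^{\tau-1-M}$ and a remainder of mean mass at most $2^{-2\tau-1}$. Wherever $\mu_w^\phi>2^{\tau-M}$, the remainder supplies at least half of its value. This proves (2). ∎

## VII. Extension to coset states and pure states

Call a transversal protocol *parity-first* if it begins by measuring the parity of every site of every copy. The algorithm of [4] and that of Sec. IV may be taken to have this form, because all their operations commute with the parities.

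**Theorem 3.** There is a constant $C$ for which both statements below hold.

1. A transversal protocol that finds a hidden involution of $\mathcal D_4^N$ from coset states, with probability at least $2/3$, needs at least $N^2/\log^CN$ of them.
2. For $0<\varepsilon\le1/4$, a parity-first transversal protocol that solves the Multiple-Squares StateHSP on pure $2N$-qubit inputs needs at least $N^2/(\varepsilon\log^CN)$ copies.

The first statement shows that the $O(N^2)$ bound for the HSP in [4] is optimal among transversal protocols, up to logarithmic factors.

*Proof.* (1) The coset state is $8^{-N}(I+U_{\rm reg}(h_w))$, where $U_{\rm reg}$ is the right regular representation. At each site this representation decomposes as $\bigoplus_{\sigma,\pi\in\{0,1\}}D^{2\sigma+\pi}$, where $D^j(r^ts^k)=X^t(iZ)^{kj}$. Moreover,
$$D^{2\sigma+\pi}(rs^w)=(-1)^{\sigma w}D^\pi(rs^w).$$
The labels $\sigma,\pi$ are uniform and independent of $w$. Given them, the input is (1) with the basis labels at site $n$ translated by $w_n\sigma_n$. Such translations preserve (2), so the proof of Theorem 2 applies.

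(2) In each parity sector other than the all-zero one, choose an orthonormal basis of the $+1$ eigenspace of $U_2^N(h_w)$. Let $|\psi\rangle$ be the equal superposition of all these vectors, with independent uniform signs. Put
$$|\Psi\rangle=\sqrt{1-4\varepsilon}\,|\Omega\rangle+\sqrt{4\varepsilon}\,|\psi\rangle.$$

For $g\notin\{e,h_w\}$, the mean of $\langle\psi|U_2^N(g)|\psi\rangle$ has modulus at most $1/2+O(2^{-N})$. This expression is a quadratic form in $\Theta(4^N)$ signs, whose matrix has operator norm $O(4^{-N})$. By the Hanson–Wright inequality [21], it deviates from its mean by more than $1/8$ with probability $e^{-\Omega(4^N)}$. So, with probability $1-o(1)$, all these overlaps have modulus at most $3/4$. Since $|\Omega\rangle$ lies in the all-zero sector, $|\Psi\rangle$ then hides $h_w$ with gap $\varepsilon$.

After parity measurement, each copy is $|\Omega\rangle$ with probability $1-4\varepsilon$. Otherwise it has a uniform nonzero parity string. When the nonzero strings are distinct, averaging over the signs gives exactly the product of the corresponding sector states of $\rho_w$.

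Among polynomially many uniform parity strings, a repetition or a zero string has probability $o(1)$. Thus, if $\lceil40\varepsilon M'\rceil\le N^2/\log^{C_2}N$, that many copies of $\rho_w$ simulate a parity-first protocol on $M'$ copies of $|\Psi\rangle$, with error at most $1/10+o(1)$. The first part of the proof of Theorem 2 then rules out success probability $2/3$. ∎

## VIII. Conclusion

For mixed inputs and $\varepsilon\le1/2$, the transversal copy complexity of the Multiple-Squares StateHSP lies between $N^2/(\varepsilon\log^CN)$ and $O(N^2/(\varepsilon\log N))$. Constant-depth Bell measurements are therefore nearly as good as any protocol without quantum links between sites. Such links save a factor of almost $N$, although the hard states are separable across the sites.

We have not determined the exact power of $\log N$. Our pure-state bound also leaves out protocols that keep different parity sectors coherent, which might exploit the exchange symmetry of identical pure copies. It would be interesting to know whether the transversal complexity grows to about $N^j$ for powers of the dihedral group of order $2^{j+1}$.

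## References

1. A. Bouland, T. Giurgică-Tiron and J. Wright, *The state hidden subgroup problem and an efficient algorithm for locating unentanglement*, STOC 2025.
2. M. Hinsche, J. Eisert and J. Carrasco, *The abelian state hidden subgroup problem: Learning stabilizer groups and beyond* (2025).
3. Y. Liu, J. Carrasco, J. Eisert and A. Bellante, *The power of oracle access: Optimal sample and query complexity of the abelian state hidden subgroup problem*, arXiv:2609.35656.
4. G. Lee, J. A. Gross, M. Fukami and Z. Jiang, *Learning T-conjugated stabilizers: The multiple-squares dihedral StateHSP*, arXiv:2510.07872.
5. A. Epperly, G. Lee and S. Surti, *Learning non-Abelian symmetries: from non-Pauli stabilizers to many-body dynamics*, arXiv:2612.00431.
6. I. Holt and S. Subramanian, *Learning quantum symmetries*, arXiv:2609.38085.
7. G. Alagic, C. Moore and A. Russell, *Strong Fourier sampling fails over $G^n$*, arXiv:quant-ph/0511054.
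8. S. Hallgren, C. Moore, M. Rötteler, A. Russell and P. Sen, *Limitations of quantum coset states for graph isomorphism*, J. ACM 57 (2010).
9. M.-S. Li, Y.-L. Wang and Z.-J. Zheng, *Power and limits of collective local measurements in multicopy state discrimination*, arXiv:2609.07233.
10. M. Ettinger, P. Høyer and E. Knill, *The quantum query complexity of the hidden subgroup problem is polynomial*, Inf. Process. Lett. 91 (2004).
11. W. T. Gowers, B. Green, F. Manners and T. Tao, *On a conjecture of Marton*, Ann. of Math. 201 (2025).
12. A. Cohen, preprint on sets of moderate doubling in $\mathbb F_2^n$ (cited from memory; none of its results is used).
13. Z. Kelley and R. Meka, *Strong bounds for 3-progressions*, FOCS 2023.
14. J. Park, *Dimension-free exponential entropy quotients over $\mathbb F_2$*, arXiv:2610.38525.
15. *Low-Error Extractors*, arXiv:2612.49346.
16. K. Hosseini, Z. Kelley and S. Lovett, *Improvements and barriers on the Bogolyubov–Ruzsa theorem*, arXiv:2612.03344.
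17. G. Petridis, *New proofs of Plünnecke-type estimates for product sets in groups*, Combinatorica 32 (2012).
18. C. Lecouvey, *Plünnecke and Kneser type theorems for dimension estimates*, Combinatorica 34 (2014).
19. H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, *Bounds for small-error and zero-error quantum algorithms*, FOCS 1999.
20. A. Anshu and T. Metger, *Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations*, Quantum 7 (2023).
21. M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).
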